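# Every Estimand Gets Its Best Black Box: Simultaneous Safe and Adaptive Aggregation in Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When several black-box predictions of a label are available, the most useful one depends on the question being asked. A vector parameter or a learning problem asks many questions at once, and they must all be answered by one estimate. We show that this costs asymptotically nothing. Take any class of estimands and prediction-powered corrections with sub-Gaussian residuals and Vapnik–Chervonenkis dimension $o(n)$, where $n$ is the number of labels. We construct one unbiased estimate of the data distribution that, for every estimand, matches the variance of its best correction up to a factor $1+o(1)$.

For a $p$-dimensional mean and $K$ predictions, the covariance matrix is dominated, up to this factor, by that of the labeled-only estimator and by that of each optimally weighted prediction. This requires $n\gg p+\log K$, whereas estimating optimal matrix weights requires $n\gg Kp$. The condition cannot be relaxed, and a second algorithm attains the optimal relative excess $(p+\log K)/n$ up to logarithms. For prediction, we bound the excess risk by the largest Gaussian width compatible with the accuracies of all the predictions, and prove a matching minimax lower bound. The main tool is a model-free multiple imputation scheme whose average behaves like a conditional expectation on the whole class.

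## 1 Introduction

In semi-supervised learning, gold-standard labels are scarce and machine-generated labels are cheap. Prediction-powered inference (PPI; Angelopoulos et al., 2023a) uses predicted labels as control variates, so that poor predictions cause no bias. Shan et al. (2025) proposed SADA to combine $K$ predictions. They asked for *safety*, meaning no loss relative to the labeled data alone, and *adaptivity*, meaning that a good prediction is exploited without being identified in advance. For a $p$-dimensional parameter they obtained both in the positive semi-definite (Loewner) order, with $K$ and $p$ fixed.

Three obstacles stand in the way of a general theory. First, SADA fits $Kp$ coefficients per coordinate. This inflates the variance by a relative amount of order $Kp/n$, the classical loss factor for control variates (Lavenberg and Welch, 1981). Second, selecting one prediction does not solve the problem. Covariance matrices are only partially ordered, and different contrasts may be served best by different predictions. Third, in prediction tasks the relevant estimands are the differences in risk between all pairs of hypotheses. SADA reduces the variance of each loss separately, and its guarantee has the labeled-only order $n^{-1/2}$ unless a prediction is perfect.

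These obstacles lead to one question: *can a single estimate be as good, for every estimand, as the best black box for that estimand?* The conditional distribution of the label would provide such an estimate, but it cannot be learned without a model. We show that the answer is nevertheless yes.

There are three main results. First, we prove a simultaneous oracle inequality with leading constant one for general classes of estimands, corrections and labels (Theorem 3.1). It is multiplicative, so it remains informative when different estimands converge at different rates. Second, we determine the number of labels needed for aggregation in the Loewner order, the optimal remainder up to logarithms, and the exact asymptotic minimax risk (Theorems 3.3 and 3.4). Third, we characterize the minimax excess risk of learning from several black boxes, up to a constant (Theorems 4.1 and 4.2).

### 1.1 Related work

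**Prediction-powered inference.** Our estimators have the augmented form of Robins et al. (1994). Tuning or recalibrating the correction is studied by Angelopoulos et al. (2023b), Ji et al. (2025), Xu et al. (2025), and van der Laan and van der Laan (2026). Cowen-Breen et al. (2026) allocate a budget among several predictors. Mou et al. (2022) give finite-sample efficiency bounds for a scalar functional. These works tune the correction to a given target, while we require one correction to serve a growing or infinite family of targets.

**Aggregation and multi-objective learning.** For one squared loss, the cost $\log K/n$ of aggregation is classical (Tsybakov, 2003). Closest in aim are outcome indistinguishability (Dwork et al., 2021), omniprediction (Gopalan et al., 2022), multi-group learning (Tosh and Hsu, 2022) and panprediction (Balakrishnan et al., 2025). They give additive guarantees for bounded losses, mostly with binary labels. In that setting their methods yield bounds like Theorem 3.1(ii). A Loewner guarantee instead needs an error proportional to each estimand's own residual variance, which is unknown and may be zero. Our second algorithm adapts the exponential-weights approach of Lee et al. (2022), rooted in Blackwell (1956), to this requirement. Lugosi and Mendelson (2024) and Bartl and Mendelson (2025) study direction-dependent and uniform mean estimation without predictions.

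**Imputation.** Choosing a labeling consistent with estimated statistics is related to minimum distance estimation (Yatracos, 1985) and to Balsubramani and Freund (2015). Our imputations are an empirical, second-moment analogue of conditionally identically distributed sequences (Berti et al., 2004). The identity behind their weights resembles the quantum Zeno calculation (Kwiat et al., 1995).

### 1.2 Paper organization

Section 2 defines the benchmark. Section 3 treats inference and Section 4 treats prediction. Section 5 discusses limitations. The Supplement contains all proofs.

### 1.3 Notations

Write $[N]=\{1,\dots,N\}$, $Pf=\int f\,dP$, $\|f\|^2=Pf^2$, and $\|f\|_{\psi_2}=\inf\{t:Pe^{f^2/t^2}\le2\}$. For $x\in\mathbb R^N$ and a set or list $I$ of indices, $P_Ix$ is the average of $x_i$ over $I$, and $\|x\|_I^2=P_Ix^2$. The subscript $N$ stands for $I=[N]$, with inner product $\langle\cdot,\cdot\rangle_N$. We write $[x]_R$ for $x$ clipped to $[-R,R]$, and use $0/0=0$. The Loewner order is $\preceq$. Constants $c,C>0$ depend only on the constant $L$ of Assumption 1, and $e_n=C\exp(-cn^{3/4})$.

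## 2 Setup

Let $W=(X,\hat Y_1,\dots,\hat Y_K)$ collect the features and predictions, and let $Y\in\mathcal Y$ be the label. Both take values in arbitrary standard Borel spaces. The units $(W_i,Y_i)$, $i\in[N]$, are independent with law $P$. All the $W_i$ are observed, but only $n$ labels.

The estimands are the means $Pf$ of functions $f(w,y)$ in a class $\mathcal F$. A *residual* for $f$ is a function $a(w,y)=f(w,y)-h(w)$, where $h$ is a correction built from the predictions. The labeled average of $a$ plus the full-sample average of $h$ is unbiased for $Pf$, with variance $\operatorname{var}(f)/N+(1/n-1/N)\operatorname{var}(a)$.

Fix a countable class $\mathcal A$ of residuals. To include the labeled-only estimator, we require $f-b\in\mathcal A$ for every $f\in\mathcal F$ and a dense set of constants $b$ in the convex hull of the range of $f$. Define

$$
\sigma^2(f)=\inf\{Pa^2: a\in\mathcal A\text{ is a residual for }f\},\qquad
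v(f)=\frac{\operatorname{var}(f)}N+\Big(\frac1n-\frac1N\Big)\sigma^2(f).
$$

Thus $v(f)$ is the benchmark set by an oracle that knows $P$ and chooses a separate correction for each $f$. It satisfies $\sigma^2(f)/n\le v(f)\le\operatorname{var}(f)/n$.

Let $V\ge1$ bound the VC dimension of the sets $\{a>t\}$, for $a\in\mathcal A$ and $t\in\mathbb R$. In the following examples, coefficients are rational and $s(x,y)\in\mathbb R^p$ is a given function, such as a vector outcome or a score.

* **(a) One prediction per contrast, with matrix weights.** Take $a=u^\top s(x,y)-\beta^\top s(x,\hat y_k)-b$. This class lies in a union of $K$ linear spaces, so $V\le C(p+\log K)$ by Sauer's lemma.
* **(b) All predictions, with separate weights for each contrast.** Take $a=u^\top\{s(x,y)-\sum_k\beta_ks(x,\hat y_k)\}-b$. This is quadratic in $p+K+1$ parameters, so $V\le C(p+K)$ by Warren's (1968) bound on sign patterns.
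* **(c) One prediction per comparison of hypotheses.** For losses $\ell_\theta$ indexed by a finite set $\Theta$, take $a=(\ell_\theta-\ell_{\theta'})(x,y)-\beta(\ell_\theta-\ell_{\theta'})(x,\hat y_k)-b$. Then $V\le C\log(2K|\Theta|)$.

**Assumption 1.** Every linear combination $g$ of two members of $\mathcal A$ satisfies $\|g\|_{\psi_2}\le L\|g\|<\infty$.

Shan et al. (2025, Assumption 2) impose a condition of the same type on loss increments. Assumption 1 puts no bound on the bias or scale of the predictions. In (a) and (b) it holds with an absolute constant for all jointly Gaussian scores, including singular ones.

## 3 Simultaneous aggregation for inference

We impute all $N$ labels several times. Each new imputation is required to have the same cross-moments with the earlier ones as the true labels have. The resulting average is then debiased on a held-out sample.

For a labeling $z\in\mathcal Y^N$, write $a(z)=(a(W_i,z_i))_{i\in[N]}$. Let $\mathbf Y$ denote the true labeling. Put

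$$
\delta=(V/n)^{1/8},\quad T=\lceil1/\delta\rceil,\quad m=\lceil\delta^2n\rceil,\quad n'=n-(T+1)m,\quad R=\delta^{-1/2},
$$

and define weights

$$
\omega_t=\tan\varphi\,\cos(t\varphi)\,(\cos\varphi)^{t-T},\qquad \varphi=\pi/(2T),\quad t\in[T]. \tag{1}
$$

**Algorithm 1 (moment-matched multiple imputation).**

1. Independently of the data and of each other, draw a uniform subset $J\subset[N]$ of size $n'$ and lists $B_1,\dots,B_T$, each of $m$ independent uniform indices from $[N]$. Together with $[m]$, these involve at most $n$ indices. Renumber the units so that all these indices are labeled.
2. Set $\nu(a)=2\|a(\mathbf Y)\|_{[m]}$ and $\bar a=a/\nu(a)$. Let
$$
\mathcal Z=\Big\{z\in\mathcal Y^N:\ \binom N{n'}^{-1}\sum_{|I|=n'}\ \sup_{a\in\mathcal A}\frac{\|a(z)\|_I^4}{\nu(a)^4}\le1\Big\}.
$$
If $\mathcal Z$ is empty, set $qf=0$ for all $f$ and go to step 4.
3. For $t=1,\dots,T$, choose $z^t\in\mathcal Z$ to minimize, within $\delta$,
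$$
D_t(z)=\frac1T\sum_{j<t}\ \sup_{a:\nu(a)>0}\Big|\langle\bar a(z),\bar a(z^j)\rangle_N-P_{B_t}\big\{[\bar a(\mathbf Y)]_R\,[\bar a(z^j)]_{R^3}\big\}\Big|.
$$
Set $qf=\sum_t\omega_tf(z^t)\in\mathbb R^N$.
4. Output $\hat Pf=P_N(qf)+P_J\{f(\mathbf Y)-qf\}$.

The output $\hat P$ is a signed measure of total mass one. It is therefore a single weighted data set, computed before an estimand is chosen. Since $\mathcal A$ is countable, the selections can be made universally measurable (Bertsekas and Shreve, 1978, Proposition 7.50).

### 3.1 Illustration with mean estimation

Let $s(x,y)=y\in\mathbb R^p$. Suppose that $K=p$ and prediction $k$ reproduces coordinate $k$ of $Y$, while its other coordinates are noise. Then $\sigma=0$ for each coordinate, so the whole mean is estimable at rate $N^{-1/2}$. Selecting one prediction recovers only one coordinate.

Selecting a prediction separately for each coordinate fails in another way. Suppose that two coordinates of $Y$ are equal, and their best predictions have independent errors. The labeled-only estimator has variance zero for their difference, while coordinatewise selection has positive variance.

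To see why Algorithm 1 avoids both failures, note that for every residual $a$ of $f$,

$$
r_f:=f(\mathbf Y)-qf=a(\mathbf Y)-qa\qquad\text{when }\mathcal Z\ne\emptyset, \tag{2}
$$

because the correction does not depend on the label. It therefore suffices that subtracting $qa$ barely increases the norm of any $a\in\mathcal A$. A conditional expectation never increases it. The next result shows that matching cross-moments is nearly as good.

**Proposition 1.** *Let $T\ge2$, and let $a,a_1,\dots,a_T$ lie in the unit ball of a real Hilbert space. Put $\gamma_t=T^{-1}\sum_{j<t}|\langle a_t-a,a_j\rangle|$. The weights (1) are nonnegative, sum to one, and satisfy*

$$
\Big\|a-\sum_t\omega_ta_t\Big\|^2\le\|a\|^2+\frac{\pi^2}{4T}\Big(5+2\sum_t\gamma_t\Big).
$$

The weights and the number of rounds do not depend on $a$, so the same average works for every residual at its own scale. No individual imputation needs to be close to the truth.

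### 3.2 Theoretical guarantees

Throughout, the upper bounds assume $V\le cn$ for a sufficiently small $c$.

**Theorem 3.1 (Safety and adaptivity for every estimand).** *In each case below, $\mathbb E\hat Pf=Pf$ and the stated bound holds for all $f\in\mathcal F$.*

*(i) Under Assumption 1,*
$$
\operatorname{var}(\hat Pf)\le(1+C\delta)\,v(f)+e_n\operatorname{var}(f).
$$

*(ii) If instead $|a|\le B$ for all $a\in\mathcal A$, and the algorithm uses $\nu(a)=B$, then for every $P$,*
$$
\operatorname{var}(\hat Pf)\le v(f)+CB^2\delta/n,
$$
*with an absolute constant $C$.*

Suppose that $V=o(n)$. Part (i) gives safety for every estimand. If also $\log N\le\sqrt n$, the term $e_n$ is negligible. Any estimand with a perfect correction then has variance $\{1+o(1)\}\operatorname{var}(f)/N$. Any estimand with $f-\mathbb E(f\mid W)\in\mathcal A$ attains the semiparametric efficiency bound. Different estimands may owe these gains to different predictions.

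Replication gives confidence intervals. Split the labeled and unlabeled units into $G$ equal groups, discarding remainders, and run Algorithm 1 in each. Let $\bar Pf$ and $S_f^2$ be the mean and sample variance of the $G$ estimates. Let $\tilde v(f)=\widetilde{\operatorname{var}}(f)/N+\tilde\sigma^2(f)/n$, where tildes denote empirical versions computed on the indices $[m]$ of the first group.

**Corollary 3.2 (Confidence intervals).** *Let Assumption 1 hold with fixed $L$. Suppose that $\log N\le\sqrt n$, $G\to\infty$ and $G\le(n/V)^{1/4}$. Let $z_{1-\alpha/2}$ be the normal quantile. Uniformly over $f\in\mathcal F$ with $\operatorname{var}(f)>0$, the interval*
$$
\bar Pf\pm z_{1-\alpha/2}\{S_f^2/G+G^{-1/8}\tilde v(f)\}^{1/2}
$$
*has marginal coverage at least $1-\alpha-o(1)$ and half-length at most $\{1+o_p(1)\}z_{1-\alpha/2}\sqrt{v(f)}$.*

Now consider example (a). Write $S=s(X,Y)$ and $\Sigma_0=\operatorname{var}(S)$. Let $\Sigma_k$ be the residual covariance of the population linear regression of $S$ on $s(X,\hat Y_k)$. Define

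$$
\Omega(\Gamma)=\frac{\Sigma_0}N+\Big(\frac1n-\frac1N\Big)\Gamma,\qquad
\mathcal G=\{\Gamma:0\preceq\Gamma\preceq\Sigma_k\text{ for }k=0,\dots,K\}.
$$

Here $\Omega(\Sigma_0)$ is the labeled-only covariance. For $k\ge1$, $\Omega(\Sigma_k)$ is the covariance of SADA using prediction $k$ with known optimal matrix weights. For $\Gamma\in\mathcal G$, the matrix $\Omega(\Gamma)$ lies below all of these.

**Theorem 3.3 (Aggregation in the Loewner order).** *Consider example (a) under Assumption 1, with $V=C(p+\log K)$.*

*(i) For some $\Gamma\in\mathcal G$, we have $\operatorname{var}(\hat Ps)\preceq(1+C\delta)\Omega(\Gamma)+e_n\Sigma_0$.*

*(ii) There is a second estimator $\hat\mu$, using $L$ and a pilot sample of $O(V)$ labels, with the following property. With probability at least $1-e^{-V}$ over the pilot, it is conditionally unbiased for $Ps$, and for some $\Gamma\in\mathcal G$,*
$$
\operatorname{var}(\hat\mu\mid\text{pilot})\preceq\Big\{1+C\frac Vn\log^2\frac{en}V\Big\}\Omega(\Gamma).
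$$

The second estimator is defined in Section S5. It imputes each score by solving a convex problem in $p$ variables.

The lower bounds concern $\mu=\mathbb EY\in\mathbb R^p$. They hold even for the easier benchmark with unit weights, so in the next theorem $\Sigma_0=\operatorname{var}(Y)$ and $\Sigma_k=\operatorname{var}(Y-\hat Y_k)$.

**Theorem 3.4 (Optimality).** *Let $\hat\mu$ be any estimator, possibly biased, and put $M=\mathbb E(\hat\mu-\mu)(\hat\mu-\mu)^\top$.*

*(i) Fix positive semi-definite matrices $\Sigma_0,\dots,\Sigma_K$ and $H$. Over Gaussian laws with these covariances,*
$$
\sup_P\operatorname{tr}(HM)\ge\max_{\Gamma\in\mathcal G}\operatorname{tr}\{H\Omega(\Gamma)\}.
$$

*(ii) Let $p,n\ge2$, with $N$ arbitrary. If $M\preceq(\Sigma_k+\varepsilon\Sigma_0)/n$ for every Gaussian law and every $k=0,\dots,K$, where $\varepsilon\ge0$, then*
$$
\varepsilon\ge c\min\{1,(p+\log K)/n\}.
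$$

Suppose that $p+\log K=o(n)$ and $\log N\le\sqrt n$. By part (i) and Theorem 3.3(i), Algorithm 1 is asymptotically minimax with the exact constant. This holds for all quadratic losses at once, without knowledge of the $\Sigma_k$. When $N\gg n$, part (ii) shows that $p+\log K=o(n)$ is necessary for the Loewner guarantee. For large $N$ it also matches the remainder in Theorem 3.3(ii) up to logarithms.

**Remark 1 (The cost of simultaneity).** The term $p$ is needed even when $K=1$ and the only competitors are the labeled-only and ordinary PPI estimators. Each contrast then requires only a choice between two estimators. The dependence on $p$ comes from making all these choices with one vector.

**Remark 2 (Comparison with SADA).** In example (b), Theorem 3.1 needs only $n\gg p+K$. One vector estimator then matches, for every $u$, the oracle SADA estimator built from all $K$ predictions for the scalar target $u^\top Ps$. Taking $\mathcal A$ to contain all $Kp$ control variates recovers SADA's full matrix benchmark when $n\gg Kp$.

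## 4 Simultaneous aggregation for prediction

Let $\ell_\theta(x,y)$, $\theta\in\Theta$, be a countable family of losses, and let $\theta^*$ minimize $\mathcal R(\theta)=P\ell_\theta$. Suppose that $\mathcal F$ contains all differences $\ell_\theta-\ell_{\theta'}$. We train on the output of Algorithm 1:

$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\hat P\ell_\theta .
$$

We assume that the minimum is attained; otherwise the optimization error must be added to the bounds. The fitted model does not use the black boxes at test time.

### 4.1 Theoretical properties

For a countable set $\mathcal T\subset\operatorname{span}\mathcal F$ containing zero and a function $d:\mathcal F\to[0,\infty)$, define

$$
\operatorname{wd}(\mathcal T;d)=\sup_\xi\ \mathbb E\sup_{f\in\mathcal T}\xi(f).
$$

The outer supremum is over centered Gaussian processes $\xi$ that are linear in $f$ and satisfy $\operatorname{sd}\xi(f)\le d(f)$ on $\mathcal F$.

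Take $\mathcal T=\{\ell_{\theta^*}-\ell_\theta\}$. By the Sudakov–Fernique inequality, $\operatorname{wd}(\mathcal T;\operatorname{sd})$ is the usual Gaussian width of labeled-only learning. The quantity $\operatorname{wd}(\mathcal T;\sigma)$ is at most this width. It is also at most the residual width of any single prediction whose corrections lie in $\mathcal A$.

**Theorem 4.1 (Excess risk).** *Under Assumption 1, for every such $\mathcal T$,*

$$
\mathbb E\sup_{f\in\mathcal T}(\hat P-P)f\le\Psi(\mathcal T):=C\,\frac{\operatorname{wd}(\mathcal T;\sigma)}{\sqrt n}+C\Big(\frac1{\sqrt N}+e_n\Big)\operatorname{wd}(\mathcal T;\operatorname{sd}).
$$

*Put $\mathcal T_r=\{\ell_{\theta^*}-\ell_\theta:\mathcal R(\theta)-\mathcal R(\theta^*)\le r\}$. Then $\mathbb E\mathcal R(\hat\theta)-\mathcal R(\theta^*)\le\Psi(\mathcal T_\infty)$. If $r_*>0$ and $\Psi(\mathcal T_r)\le\sqrt{rr_*}$ for all $r\ge r_*$, then*

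$$
\mathbb P\{\mathcal R(\hat\theta)-\mathcal R(\theta^*)>tr_*\}\le Ct^{-1/2},\qquad t\ge1.
$$

Since $\sigma\le\operatorname{sd}$, the usual localized-width rates of labeled-only learning are retained, including fast rates.

The gain over the best single prediction can be arbitrarily large. Take $\Theta=\{-1,1\}^p$, $\ell_\theta(y)=\theta^\top y$ and $Y\sim\mathcal N(\mu,I)$. Let prediction $k$ have error standard deviation $\eta$ in coordinate $k$ and carry no information on the others. Every single prediction leaves a width of order $p$, while $\operatorname{wd}(\mathcal T_\infty;\sigma)\le\eta p$.

For the lower bound, take any finite $\Theta\subset\mathbb R^p$ and $\ell_\theta(y)=\theta^\top y$. Every finite family of losses has this form, with $y$ the vector of losses. Let $\mathcal U\supset\Theta-\Theta$ be countable, identify $u\in\mathcal U$ with the estimand $u^\top y$, and fix nonnegative functions $d_0,\dots,d_K$ on $\mathcal U$. Let $\mathcal P$ contain the Gaussian laws with

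$$
\operatorname{sd}(u^\top Y)\le d_0(u),\qquad \operatorname{sd}\{u^\top(Y-\hat Y_k)\}\le d_k(u)\qquad(u\in\mathcal U,\ k\in[K]).
$$

**Theorem 4.2 (Minimax excess risk).** *With $d=\min_{0\le k\le K}d_k$,*

$$
\inf_{\tilde\theta}\sup_{P\in\mathcal P}\{\mathbb E\mathcal R(\tilde\theta)-\mathcal R(\theta^*)\}\ge c\Big\{\frac{\operatorname{wd}(\mathcal T_\infty;d)}{\sqrt n}+\frac{\operatorname{wd}(\mathcal T_\infty;d_0)}{\sqrt N}\Big\}.
$$

These widths do not depend on $\theta^*$. If $\min(p,\log|\mathcal U|)+\log(2K)\le cn$ and $\log N\le\sqrt n$, Theorem 4.1 attains the bound up to an absolute constant, without knowledge of $d_0,\dots,d_K$.

## 5 Discussion

Black boxes that excel at different questions can be merged into one data set that is nearly as good as each of them on every question. The number of labels required depends on the complexity of the questions and candidate corrections, and no model for the label is needed.

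Several points remain open. We do not expect the exponent $1/8$ in Theorem 3.1 to be sharp, and the nearly optimal remainder is proved only for example (a), conditionally on a good pilot. We do not claim that either algorithm runs in polynomial time. Finally, $L$ is large when a prediction errs very rarely. For bounded residuals Theorem 3.1(ii) still applies in that case, but its error is additive.

# Supplement

## S1 Proof of Proposition 1

Work in the complexified space. Put $\zeta_t=(e^{i\varphi}\cos\varphi)^t$ and $\kappa_t=\zeta_{t-1}-\zeta_t$. Then

$$
\kappa_t=-i\zeta_t\tan\varphi,\qquad \operatorname{Re}(\kappa_t\bar\zeta_t)=0,\qquad|\kappa_t|\le\varphi,\qquad\zeta_T=i\cos^T\varphi .
$$

Hence $\omega_t=-\operatorname{Im}\kappa_t/\cos^T\varphi$. These weights sum to one because $\sum_t\kappa_t=1-\zeta_T$. They are nonnegative by (1).

Define $U_t=\sum_{j\le t}\kappa_ja_j+\zeta_ta$, so that $U_0=a$. With $H_t=\sum_{j<t}\kappa_ja_j$,

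$$
U_t=H_t+\kappa_ta_t+\zeta_ta,\qquad U_{t-1}=H_t+\kappa_ta+\zeta_ta .
$$

Inner products of the original vectors are real, so the cross terms between $\kappa_t$ and $\zeta_t$ vanish. Therefore

$$
\|U_t\|^2-\|U_{t-1}\|^2=2\operatorname{Re}\langle H_t,\kappa_t(a_t-a)\rangle+|\kappa_t|^2(\|a_t\|^2-\|a\|^2)\le\varphi^2(2T\gamma_t+1).
$$

Let $r=a-\sum_t\omega_ta_t$. Since $\operatorname{Im}U_T=r\cos^T\varphi$, summing over $t$ gives

$$
\|r\|^2\cos^{2T}\varphi\le\|a\|^2+\frac{\pi^2}{4T}\Big(1+2\sum_t\gamma_t\Big).
$$

The result follows from $\|r\|^2\le4$ and $1-\cos^{2T}\varphi\le T\varphi^2=\pi^2/(4T)$. ∎

## S2 Two auxiliary lemmas

For a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure of $k$ independent observations is at most $C\sqrt{V/k}$ (Vershynin, 2018, Theorem 8.3.23). We call this the VC bound.

Residuals with $\|a\|=0$ vanish almost surely at every unit. For the others, put $\mathcal A_1=\{a/\|a\|\}$ and $\Lambda_I=\sup_{a\in\mathcal A_1}\|a(\mathbf Y)\|_I$.

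**Lemma S1.** *Under Assumption 1, let $I$ be a set of $k$ indices chosen independently of the data. For $x\ge V$, with probability at least $1-e^{-x}$,*
$$
\sup_{a\in\mathcal A_1}|P_Ia(\mathbf Y)^2-1|\le C(\sqrt{x/k}+x/k).
$$
*If $k\ge CV$, this supremum has mean at most $C\sqrt{V/k}$ and exceeds $1/2$ with probability at most $e^{-ck}$. Moreover, $\mathbb E\Lambda_I^8\le C$ and $\mathbb E(\Lambda_I^4-3)_+\le Ce^{-ck}$.*

*Proof.* Fix $\rho\in(0,1)$ and put $b=C\sqrt{\log(e/\rho)}$. Clip $a\in\mathcal A_1$ at $b$ and round it to a grid of mesh $\rho$. This changes $a$ by at most $2\rho$ in $L^2(P)$. The result is a fixed constant plus $\rho$ times a sum of at most $3b/\rho$ indicators of sets $\{a>t\}$.

By Haussler (1995), these indicators have an $L^2(P)$ cover of radius $\rho/b$ and size $(Cb/\rho)^{CV}$. Approximating each indicator gives a $5\rho$-cover of $\mathcal A_1$ whose log-cardinality is at most $CV\rho^{-3/2}$. Assumption 1 bounds the $\psi_2$ metric by $L$ times the $L^2$ metric. Dudley's integral therefore bounds Talagrand's functional by $\gamma:=\gamma_2(\mathcal A_1,\psi_2)\le C\sqrt V$.

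Dirksen (2015, Theorem 5.5) bounds the supremum, with probability $1-e^{-x}$, by an absolute constant times
$$
\gamma^2/k+L\gamma/\sqrt k+L^2(\sqrt{x/k}+x/k).
$$
This proves the first claim. The others follow by integration, the choice $x=ck$, and the Cauchy–Schwarz inequality. ∎

**Lemma S2.** *Let $r_1,\dots,r_N$ be fixed vectors, $J$ a uniform subset of size $n'$, and $\epsilon_i$ independent random signs. For convex $\Phi$,*
$$
\mathbb E\Phi\{(P_J-P_N)r\}\le\mathbb E\Phi\Big(\frac2{n'}\sum_{i\in J}\epsilon_ir_i\Big).
$$

*Proof.* By Jensen's inequality we may replace $P_N$ by $P_{J'}$, where $J'$ is an independent copy of $J$. Match $J\setminus J'$ with $J'\setminus J$ uniformly at random. Swapping the members of any matched pair $(i,i')$ preserves the joint law. Thus $n'(P_J-P_{J'})r$ has the law of $\sum\epsilon_i(r_i-r_{i'})$, summed over pairs.

Convexity and symmetry bound the expectation by $\mathbb E\Phi\{(2/n')\sum_{i\in J\setminus J'}\epsilon_ir_i\}$. Adding the conditionally centered terms indexed by $J\cap J'$ can only increase it. ∎

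## S3 Proof of Theorem 3.1 and Theorem 3.3(i)

The renumbering in step 1 depends only on the index draws. The renumbered units are therefore i.i.d. and independent of those draws. Below, "the data" means all these units, including their unobserved labels. We have $m\ge n^{3/4}$, $V/m\le\delta^6$ and $n'\ge(1-C\delta)n$.

**Step 1: variance decomposition.** We have
$$
\hat Pf=P_Nf(\mathbf Y)+(P_J-P_N)r_f .
$$
Given the data and $B_1,\dots,B_T$, the vector $r_f$ is fixed and $J$ is uniform. The second term is thus conditionally centered. The bounds below establish square integrability, so $\hat Pf$ is unbiased. The variance formula for simple random sampling gives

$$
\operatorname{var}(\hat Pf)=\frac{\operatorname{var}(f)}N+\Big(\frac1{n'}-\frac1N\Big)\frac N{N-1}\,\mathbb E\|r_f-P_Nr_f\|_N^2. \tag{S1}
$$

The coefficient of the expectation is at most $1/n-1/N+C\delta/n$.

**Step 2: the true labeling is feasible.** Let $E$ be the event, determined by the data, that
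$$
\sup_{a\in\mathcal A_1}|P_{[m]}a(\mathbf Y)^2-1|\le\tfrac12\quad\text{and}\quad\mathbb E(\Lambda_J^4\mid\text{data})\le4 .
$$
By Markov's inequality, the second condition fails with probability at most $\mathbb E(\Lambda_J^4-3)_+$. Lemma S1 gives $\mathbb P(E^c)\le e_n$. On $E$ we have $2\|a\|^2\le\nu(a)^2\le6\|a\|^2$, and hence $\mathbf Y\in\mathcal Z$.

**Step 3: the true labeling nearly matches the estimated moments.** Put $\tau=\sup_{a\in\mathcal A_1}\|(|a(\mathbf Y)|-R)_+\|_N$. We use
$$
(|a|-R)_+^2\le a^2-\min(a^2,R^2).
$$
The right side has mean at most $Pa^6/R^4\le C\delta^2$. The expected uniform deviation of its first term is at most $C\sqrt{V/N}$ by Lemma S1. That of its second term is at most $CR^2\sqrt{V/N}$, by integrating the VC bound over thresholds. Hence $\mathbb E\tau^2\le C\delta^2$.

Fix data in $E$ and the lists before $B_t$. For $j<t$, the vectors $x=\bar a(\mathbf Y)$ and $x'=\bar a(z^j)$ are fixed and have $\|\cdot\|_N$ norm at most one. Thus
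$$
|\langle x,x'\rangle_N-\langle[x]_R,[x']_{R^3}\rangle_N|\le\tau+R\,P_N(|x'|-R^3)_+\le\tau+\delta .
$$

Write $[x]_R=\int_{-R}^R(1\{x>u\}-\frac12)\,du$, and similarly for $x'$. As $a,u,u'$ vary, the sets $\{i:x_i>u,\ x_i'>u'\}$ are intersections of members of two classes of VC dimension at most $V$. They therefore have VC dimension at most $CV$. Since $B_t$ is an independent sample from $[N]$, the VC bound gives
$$
\mathbb E_{B_t}\sup_a\big|(P_{B_t}-P_N)([x]_R[x']_{R^3})\big|\le CR^4\sqrt{V/m}\le C\delta .
$$
Consequently $\mathbb E\{D_t(\mathbf Y)1_E\}\le C\delta$ for every $t$.

**Step 4: averaging the imputations.** On $E$, feasibility gives $D_t(z^t)\le D_t(\mathbf Y)+\delta$. For $\|a\|>0$, apply Proposition 1 to $\bar a(\mathbf Y),\bar a(z^1),\dots,\bar a(z^T)$. The triangle inequality gives $\gamma_t\le2D_t(\mathbf Y)+\delta$. Therefore, on $E$,
$$
\|a(\mathbf Y)-qa\|_N^2\le\|a(\mathbf Y)\|_N^2+C\|a\|^2\Big\{\delta+\frac1T\sum_tD_t(\mathbf Y)\Big\}.
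$$
If $\|a\|=0$, then $\nu(a)=0$ and every feasible labeling has $a(z)=0$, so the inequality still holds.

Whenever $\mathcal Z\ne\emptyset$, we also have $\|a(\mathbf Y)-qa\|_N\le(\Lambda_N+2\Lambda_{[m]})\|a\|$. By Cauchy–Schwarz, the contribution of $E^c$ to the second moment is at most $e_n\|a\|^2\le C\delta\|a\|^2$. Using (2) and taking the infimum over residuals for $f$,

$$
\mathbb E\big[\|r_f\|_N^2\,1\{\mathcal Z\ne\emptyset\}\big]\le(1+C\delta)\sigma^2(f). \tag{S2}
$$

If $\mathcal Z=\emptyset$, then $E$ fails and $\|r_f-P_Nr_f\|_N\le\|f(\mathbf Y)-Pf\|_N\le\Lambda_N\operatorname{sd}(f)$. This case contributes at most $e_n\operatorname{var}(f)$ to (S1). Since $\sigma^2(f)/n\le v(f)$, Theorem 3.1(i) follows.

For part (ii), every labeling is feasible and $|\bar a|\le1$, so clipping has no effect. Steps 1, 3 and 4 apply with $E$ the whole space, $\tau=0$, and $B^2$ replacing $\|a\|^2$ in the remainder.

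For Theorem 3.3(i), let $\Gamma_0=\mathbb E[P_N(r_sr_s^\top)1\{\mathcal Z\ne\emptyset\}]$. By (S2), $u^\top\Gamma_0u\le(1+C\delta)\min_ku^\top\Sigma_ku$ for rational $u$, and by continuity for all $u$. Hence $\Gamma_0/(1+C\delta)\in\mathcal G$. Now apply (S1) to each $u^\top s$, and use $\Gamma/n\preceq\Omega(\Gamma)$ for $\Gamma\in\mathcal G$. ∎

## S4 Proof of Theorem 4.1 and Corollary 3.2

On $\{\mathcal Z\ne\emptyset\}$, identity (2) gives, simultaneously for all $f\in\mathcal F$,

$$
\|r_f\|_J\le\Lambda\,\sigma(f),\qquad
\Lambda=\Lambda_J+2\Lambda_{[m]}\sum_t\omega_t\sup_a\frac{\|a(z^t)\|_J}{\nu(a)}. \tag{S3}
$$

The set $J$ is independent of the data and the imputations. The definition of $\mathcal Z$ and Lemma S1 therefore give $\mathbb E[\Lambda^41\{\mathcal Z\ne\emptyset\}]\le C$.

On $\{\mathcal Z=\emptyset\}$, we may replace $r_f$ by $f(\mathbf Y)-Pf$ without changing $(P_J-P_N)r_f$. Then $\|r_f\|_J\le\Lambda_J\operatorname{sd}(f)$.

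**Theorem 4.1.** Apply Lemma S2 conditionally, and use Jensen's inequality to replace the signs by standard normal variables $g_i$. This gives
$$
\mathbb E\sup_{f\in\mathcal T}(P_J-P_N)r_f\le\sqrt{2\pi/n'}\ \mathbb E\sup_{f\in\mathcal T}\xi(f),\qquad
\xi(f)=\frac1{\sqrt{n'}}\sum_{i\in J}g_ir_{f,i}.
$$
Given everything except the $g_i$, the process $\xi$ is Gaussian and linear, with standard deviation $\|r_f\|_J$. By (S3), its expected supremum is at most $\Lambda\operatorname{wd}(\mathcal T;\sigma)$ when $\mathcal Z\ne\emptyset$. Otherwise it is at most $\Lambda_J\operatorname{wd}(\mathcal T;\operatorname{sd})$, which contributes the term $e_n$.

Ordinary symmetrization and the same argument give
$$
\mathbb E\sup_{f\in\mathcal T}\{P_Nf(\mathbf Y)-Pf\}\le CN^{-1/2}(\mathbb E\Lambda_N)\operatorname{wd}(\mathcal T;\operatorname{sd}).
$$
This proves the first claim. The second follows from $\mathcal R(\hat\theta)-\mathcal R(\theta^*)\le(\hat P-P)(\ell_{\theta^*}-\ell_{\hat\theta})$.

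If the excess risk lies in $(r/2,r]$ with $r\ge r_*$, the supremum over $\mathcal T_r$ exceeds $r/2$. By Markov's inequality this has probability at most $2\sqrt{r_*/r}$. Summing over $r=2^jtr_*$, $j\ge1$, proves the last claim. ∎

**Corollary 3.2.** Let $\chi_g=(\hat P_gf-Pf)/\sqrt{Gv(f)}$, where $\hat P_g$ is the output in group $g$. These variables are i.i.d. and centered. Each group has at least $n^{3/4}/2$ labels, so its exponential remainder is $o(N^{-2})$. Theorem 3.1 gives $b^2:=\mathbb E\chi_g^2\le1+o(1)$.

Within a group, Lemma S2 bounds the fourth moment of $(P_J-P_N)r_f$ by $48\,\mathbb E\|r_f\|_J^4/n'^2$. Together with (S3), the bound for $\mathcal Z=\emptyset$, and the sub-Gaussianity of $f-Pf$, this gives $\mathbb E\chi_g^4\le C$. The sample variance of the $\chi_g$ is therefore $b^2+O_p(G^{-1/2})$. By Lemma S1, $\tilde v(f)/v(f)\in[c,C]$ with probability tending to one. This proves the length bound.

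Suppose that $b^2\ge G^{-1/4}$. Since $\mathbb E|\chi_g|^3\le Cb$, the Berry–Esseen error is at most $CG^{-1/4}$. The sample variance is ratio-consistent, and coverage follows. If $b^2<G^{-1/4}$, Chebyshev's inequality and the term $G^{-1/8}\tilde v(f)$ bound the noncoverage probability by $O(G^{-1/8})+o(1)$. ∎

## S5 Proof of Theorem 3.3(ii)

**Lemma S3.** *For all real $x,z$,*
$$
e^{z^2-2xz}\le1+2z(z-x)e^{2z^2}+\psi(x),\qquad\psi(x)=e^{8x^2}1\{|x|>1/4\}.
$$

*Proof.* Put $w=z^2-2xz$ and $h=2z(z-x)=w+z^2$. We have $h\ge-x^2/2$, and $h<0$ implies $|z|<|x|$.

If $|z|\ge2|x|$, then $0\le w\le2z^2$, so $e^w-1\le we^w\le he^{2z^2}$.

Suppose that $|z|<2|x|$ and $|x|>1/4$. If $h\ge0$, use $w\le8x^2$. If $h<0$, use $e^w\le1$ and $|h|e^{2z^2}\le x^2e^{2x^2}/2\le e^{8x^2}$.

Finally suppose that $|z|<2|x|\le1/2$. Then $|w|\le|z|\le1/2$, so $e^w-1\le w+0.6w^2\le h-0.4z^2$. This suffices if $h\ge0$. Otherwise $|h|\le1/32$ and $e^{2z^2}-1\le3z^2$, so $he^{2z^2}\ge h-3z^2/32$. ∎

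**The estimator.** In this section, the first $m=\lceil CV\rceil$ labeled units form the pilot, and $n'=n-m$. Put $Z_k(w,g)=(g,s(x,\hat y_k),1)\in\mathbb R^{2p+1}$. Let $C_k$ be the second-moment matrix of $Z_k(W,S)$, and $\hat C_k$ its pilot estimate. By Lemma S1, with probability at least $1-e^{-V}$,
$$
C_k/2\preceq\hat C_k\preceq2C_k\quad\text{for all }k.
$$
We condition on such a pilot.

Take a $\rho$-net of the unit sphere of $\operatorname{range}\hat C_k$ in the $\hat C_k$ norm, with $\rho=\sqrt{V/n}$. Index the net points by $j=(k,\xi)$. Their number $Q$ satisfies $\log Q\le CV\log(en/V)$. Put $a_j(w,g)=\xi^\top Z_k(w,g)$, and let $u_j$ be the first $p$ coordinates of $\xi$. The affine set
$$
\mathcal S(w)=\{g:Z_k(w,g)\in\operatorname{range}\hat C_k\text{ for all }k\}
$$
satisfies $S\in\mathcal S(W)$ almost surely.

Let $\eta=\{64L^2\log(en/V)\}^{-1}$, and start with uniform probabilities $\lambda_{1,j}$. Index the remaining labeled units by $t\in[n']$. Let $g_t(w)$ be the minimum-norm minimizer of
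$$
\sum_j\lambda_{t,j}\exp\{2\eta\,a_j(w,g)^2\}\quad\text{over }g\in\mathcal S(w),
$$
or zero if $\mathcal S(w)$ is empty. A minimizer exists because the objective is a coercive function of an affine image of $g$. Update
$$
\lambda_{t+1,j}\propto\lambda_{t,j}e^{\eta\varrho_{t,j}},\qquad
\varrho_{t,j}=[u_j^\top\{S_t-g_t(W_t)\}]^2-a_j(W_t,S_t)^2 .
$$
With $\gamma=(N-n)/(N-m)$ and $P_{\rm u}$ the unlabeled average, output
$$
\hat\mu=\frac1{n'}\sum_t\{S_t-\gamma g_t(W_t)+\gamma P_{\rm u}g_t\}.
$$

**Regret on the net.** Put $x_{t,j}=\sqrt\eta\,a_j(W_t,S_t)$ and $z_{t,j}=\sqrt\eta\,a_j(W_t,g_t(W_t))$. Then $\eta\varrho_{t,j}=z_{t,j}^2-2x_{t,j}z_{t,j}$. The first-order condition in the direction $S_t-g_t(W_t)$ is
$$
\sum_j\lambda_{t,j}z_{t,j}(z_{t,j}-x_{t,j})e^{2z_{t,j}^2}=0 .
$$
By Lemma S3, the normalizing constant of update $t$ is at most $1+\sum_l\lambda_{t,l}\psi(x_{t,l})$. Since $\lambda_{n'+1,j}\le1$,
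$$
\eta\sum_t\varrho_{t,j}\le\log Q+\sum_{t,l}\lambda_{t,l}\psi(x_{t,l}).
$$

The weights $\lambda_t$ are independent of unit $t$, and $\|a_l(W,S)\|_{\psi_2}\le\sqrt2L$. Cauchy–Schwarz gives $\mathbb E\psi(x_{t,l})\le2\exp\{-1/(64\eta L^2)\}\le V/n$. Define
$$
\Gamma_0=\frac1{n'}\sum_t\mathbb E\{S_t-g_t(W_t)\}\{S_t-g_t(W_t)\}^\top .
$$
For every net point $\xi$, with first block $u$, we obtain
$$
F_k(\xi):=u^\top\Gamma_0u-\xi^\top C_k\xi\le\varepsilon_0:=C(V/n)\log^2(en/V).
$$

**All directions.** If $\xi\in\ker\hat C_k$, then $u^\top\{S_t-g_t(W_t)\}=0$ by the definition of $\mathcal S$. Since the net spans the range, $\Gamma_0$ is finite, and $F_k$ depends only on the range component of $\xi$.

The eigenvalues of $F_k$ relative to $\hat C_k$ are at least $-2$. If the largest is $\lambda>0$, a net point within $\rho$ of a top unit eigenvector gives $(1-\rho^2)\lambda-2\rho^2\le\varepsilon_0$. Hence $u^\top\Gamma_0u\le(1+C\varepsilon_0)\xi^\top C_k\xi$ for all $\xi$. Minimizing over the last $p+1$ coordinates of $\xi$ gives $\Gamma_0\preceq(1+C\varepsilon_0)\Sigma_k$. Thus $\Gamma=\Gamma_0/(1+C\varepsilon_0)\in\mathcal G$.

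**Covariance.** The error $\hat\mu-Ps$ is the average of the martingale differences $S_t-Ps-\gamma\{g_t(W_t)-Pg_t\}$, plus $\gamma(P_{\rm u}-P)\bar g$, where $\bar g$ is the average of the $g_t$. The last term is centered given the labeled data. This proves unbiasedness.

By convexity, $\operatorname{var}_P(\bar g)$ is at most the average of the $\operatorname{var}_P(g_t)$. Also,
$$
\operatorname{var}_P(S-\gamma g)+\frac{\gamma^2n'}{N-n}\operatorname{var}_P(g)=(1-\gamma)\Sigma_0+\gamma\operatorname{var}_P(S-g).
$$
Therefore
$$
\operatorname{var}(\hat\mu)\preceq\frac{(1-\gamma)\Sigma_0+\gamma\Gamma_0}{n'}\preceq(1+C\varepsilon_0)\Big(\frac{\Sigma_0-\Gamma}{N-m}+\frac\Gamma{n-m}\Big).
$$
The last matrix in parentheses is at most $(n/n')\,\Omega(\Gamma)$, and $n/n'\le1+CV/n$. ∎

## S6 Proof of Theorem 3.4

**Part (i).** Fix $\Gamma\in\mathcal G$. Take independent vectors $\xi\sim\mathcal N(\alpha,\Gamma)$, $\epsilon_0\sim\mathcal N(\beta,\Sigma_0-\Gamma)$, and $\epsilon_k\sim\mathcal N(0,\Sigma_k-\Gamma)$ for $k\ge1$. Set $Y=\xi+\epsilon_0$ and $\hat Y_k=\epsilon_0-\epsilon_k$. These have the required covariances.

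Reveal $\xi$ on the labeled units and every $\epsilon_k$ on all units. We must now estimate $\alpha+\beta$ from two independent normal samples. Under independent normal priors with covariances $t\Gamma$ and $t(\Sigma_0-\Gamma)$, the Bayes risk tends, as $t\to\infty$, to
$$
\operatorname{tr}[H\{\Gamma/n+(\Sigma_0-\Gamma)/N\}]=\operatorname{tr}\{H\Omega(\Gamma)\}.
$$

**Part (ii).** We use models $Y=\mu+Bg+\epsilon\in\mathbb R^d$, where $g$ and $\epsilon$ are independent standard normal vectors. The predictions are known functions of $g$, which we reveal, and unused coordinates are set to zero.

Drawing $B$ from a prior gives a location family in $\mu$. In a location family the best equivariant estimator is minimax for quadratic loss (Kiefer, 1957). Its risk is the expected conditional variance of $\bar Y-\mu=B\bar g+\bar\epsilon$ given the shift-invariant data. Let $\mathcal D$ be the centered labeled sample. The averages $\bar g$ and $\bar\epsilon$ are independent of each other and of $(B,\mathcal D)$, so

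$$
\sup_\mu\mathbb E_B\,n\operatorname{tr}M\ge d+\mathbb E\|B-\mathbb E(B\mid\mathcal D)\|_F^2. \tag{S4}
$$

*The term $p$.* Let $h=\lfloor p/2\rfloor$ and $d=2h$. Take $\hat Y_k=g$ for all $k$, and
$$
B=\begin{pmatrix}I_h&A\\A^\top&0\end{pmatrix},
$$
where $A$ has independent $\mathcal N(0,t)$ entries and $t=1/\{16\max(n,h)\}$. Then $\Sigma_0=I+B^2$ and $\Sigma_1=I+(I-B)^2$.

The subspaces $\{(-Ax,x)\}$ and $\{(x,A^\top x)\}$ are orthogonal complements, and
$$
B(-Ax,x)=(0,-A^\top Ax),\qquad(I-B)(x,A^\top x)=(-AA^\top x,0).
$$
Apply the assumed bound with $k=0$ on an orthonormal basis of the first subspace, and with $k=1$ on one of the second. The maps to the coordinate $x$ are contractions, so
$$
n\operatorname{tr}M\le2h+2\operatorname{tr}(A^\top A)^2+\varepsilon\operatorname{tr}\Sigma_0 .
$$
We have $\mathbb E\operatorname{tr}(A^\top A)^2=h^2(2h+1)t^2\le3h^2t/16$ and $\mathbb E\operatorname{tr}\Sigma_0=3h+2h^2t\le4h$.

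The posterior of $A$ is Gaussian, with expected precision $\{1/t+2(n-1)\}I$. By Jensen's inequality, the last term of (S4) is at least $2h^2/(1/t+2n)\ge16h^2t/9$. Comparing the bounds gives $4h\varepsilon\ge h^2t$. Hence $\varepsilon\ge c\min(1,p/n)$.

*The term $\log K$.* The previous bound suffices when $K\le2$. For $K\ge3$, take $d=1$, $\hat Y_k=\beta g_k$ and $Y=\mu+\beta g_\kappa+\epsilon$. Here $\kappa$ is uniform on $[K]$ and $\beta^2=\min\{1,\log K/(4n)\}$. The assumed bound with $k=\kappa$ gives $nM\le1+2\varepsilon$.

The mutual information between $\kappa$ and $\mathcal D$ is at most $n\beta^2/2\le(\log K)/8$. By Fano's inequality, the posterior mode is wrong with probability at least $1-1/8-\log2/\log3>1/5$. On that event the true index has posterior probability at most $1/2$. The last term of (S4) is therefore at least $\beta^2/20$, so $\varepsilon\ge\beta^2/40$. ∎

## S7 Proof of Theorem 4.2

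Let $\xi\sim\mathcal N(0,\Gamma)$ satisfy $\operatorname{sd}(u^\top\xi)\le d(u)$ on $\mathcal U$, and put $w=\mathbb E\max_\theta\theta^\top\xi$. The laws with $Y\sim\mathcal N(\mu,\Gamma)$ and all $\hat Y_k=0$ belong to $\mathcal P$.

Under the prior $\mu\sim\mathcal N(0,\Gamma/n)$, the posterior mean is $\bar Y/2$, whose marginal law is $\mathcal N(0,\Gamma/(2n))$. Every learner thus satisfies $\mathbb E\,\tilde\theta^\top\mu\ge-w/\sqrt{2n}$, while $\mathbb E\min_\theta\theta^\top\mu=-w/\sqrt n$. Its Bayes excess risk is at least $(1-2^{-1/2})w/\sqrt n$. Taking the supremum over $\Gamma$ gives the first term.

For the second term, require only $\operatorname{sd}(u^\top\xi)\le d_0(u)$ and set $\hat Y_k=Y$. The same argument applies with $N$ in place of $n$. The larger of the two lower bounds is at least their average. ∎
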